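# On the Stability of Kernel Weights in Multi-Kernel Clustering: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-kernel clustering (MKC) learns weights for a family of kernel matrices, and an adversary who corrupts the matrices also moves the weights. Yu et al. (2025) showed that, for multi-kernel $K$-Means trained by reduced gradient steps, this movement is at most a constant times the spectral norm of the noise. Their proof combines an imported Davis–Kahan theorem, an alignment lemma, and a case analysis over coordinates. In this paper, we give a short proof that needs only the spectral theorem and the Cauchy–Schwarz inequality. The setting is theirs: the clean kernels are trace-normalized and have an eigengap, and both runs take the same number of feasible steps with the same initialization and step size. Our bound is explicit and slightly stronger, since it controls the $\ell_1$ error by the normalized trace norm of the noise. As in the original proof, the constant depends on the number of steps. An example shows that exponential dependence on this number cannot be avoided.

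## 1. Introduction

Multi-kernel clustering (MKC) fuses several similarity matrices and partitions the data using the leading eigenvectors of the result (Huang et al., 2012; Liu, 2023). The fusion weights are learned from the data, so they are exposed to any attack on the data.

Yu et al. (2025) studied such attacks. Their main theorem (Theorem 6.3) concerns the reduced gradient algorithm MKKM-RG and states that

$$\|\boldsymbol\gamma-\widetilde{\boldsymbol\gamma}\|_\infty\precsim\max_p\|\mathbf N_p\|,$$

where $\boldsymbol\gamma$ and $\widetilde{\boldsymbol\gamma}$ are the clean and attacked weights and $\mathbf N_p$ is the noise in the $p$-th kernel. Their proof, the only one we know, uses three lemmas and several pages of estimates. This raises a question: *How much of that machinery does the theorem need?* Two difficulties account for its length: 1) The weights and the kernels change together, and both act on eigenvectors that are defined only up to rotation. 2) The update treats one reference coordinate differently from the others, while the attack treats some kernels differently from the others.

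**Our Work.** For the first difficulty, we use the fact that each run solves a trace maximization problem. Adding the two optimality inequalities compares the two solutions directly, whatever caused them to differ. For the second, we write the update as one linear map applied to the gradient and estimate the whole weight vector at once. The theorem then follows from a single observation: each step multiplies the quantity *weight error plus noise level* by at most a fixed factor. Our contributions are as follows:

- We prove Theorem 6.3 of Yu et al. (2025) under the hypotheses of their proof, with no imported perturbation theorem, no rotation of eigenvectors, and no case analysis. The whole argument is in Appendix A.2.

- We obtain an explicit constant that depends only on the step size, the eigengap, and the number of steps.

- We settle two points that the original leaves implicit. For normalized kernels, small steps keep the weights feasible. The dependence on the number of steps cannot be removed.

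## 2. Background and Related Work

### 2.1. Multi-Kernel Clustering

Let $\mathbf K_1,\dots,\mathbf K_m\in\mathbb R^{N\times N}$ be positive semi-definite kernel matrices, with $m\ge2$, and let $K<N$ be the number of clusters. Put $\mathbf A_p=\mathbf K_p/N$. For weights in the simplex $\Delta=\{\boldsymbol\gamma\ge0:\sum_p\gamma_p=1\}$, multi-kernel $K$-Means (MKKM) has the objective

$$f(\boldsymbol\gamma)=\min_{\mathbf P}\operatorname{Tr}\big(\mathbf A_{\boldsymbol\gamma}(\mathbf I-\mathbf P)\big),\qquad \mathbf A_{\boldsymbol\gamma}=\sum_{p=1}^m\gamma_p^2\mathbf A_p. \tag{1}$$

Here $\mathbf P=\mathbf H\mathbf H^\top$ ranges over the orthogonal projectors of rank $K$. The weights are squared, as in Proposition 6.1 and Eq. (25) of Yu et al. (2025).

For a symmetric matrix $\mathbf X$, we write $\lambda_1(\mathbf X)\ge\dots\ge\lambda_N(\mathbf X)$ for its eigenvalues. We write $\|\mathbf X\|$, $\|\mathbf X\|_{\mathrm F}$, and $\|\mathbf X\|_*=\sum_i|\lambda_i(\mathbf X)|$ for its spectral, Frobenius, and trace norms. Diagonalizing $\mathbf X$ shows that, for every orthogonal projector $\boldsymbol\Pi$,

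$$\|\mathbf X\|_{\mathrm F}\le\|\mathbf X\|_*,\qquad|\operatorname{Tr}(\mathbf X\boldsymbol\Pi)|\le\|\mathbf X\|_*,\qquad\|\mathbf X\|_*\le\operatorname{rank}(\mathbf X)\,\|\mathbf X\|. \tag{2}$$

### 2.2. Stability of Kernel Weights

Earlier work has controlled learned kernel weights under several kinds of change. For example, Liang et al. (2023) bounded the sampling error of the SimpleMKKM weights under an eigengap assumption, while Liang et al. (2025) approximated the weights from smaller kernel matrices.

The closest work is Yu et al. (2025). They bound the change in each kernel's alignment with the clustering by passing through a third, intermediate eigenspace, applying the Davis–Kahan variant of Yu, Wang, and Samworth (2015) twice. They then treat the reference coordinate, the attacked coordinates, and the remaining coordinates separately.

We keep their plan of comparing the two runs step by step, which is also standard in the stability analysis of gradient methods (Hardt et al., 2016, Lemma 2.5). The idea of comparing eigenspaces through optimality is due to Vu and Lei (2013, Lemma 4.2 and Corollary 4.1). Our Lemma A.1 is a special case of their result, and we prove it in full. Our contribution is to show that this inequality and one vector estimate replace all of the steps above.

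## 3. Threat Model

**Attacker's Abilities.** The attacker replaces each $\mathbf K_p$ by a positive semi-definite matrix $\widetilde{\mathbf K}_p=\mathbf K_p+\mathbf N_p$. An untouched kernel has $\mathbf N_p=\mathbf 0$. We measure the noise by

$$\varepsilon=\frac1N\max_p\|\mathbf N_p\|_*\le\max_p\|\mathbf N_p\|,$$

where the inequality follows from Eq. (2).

**Defender's Algorithm.** The defender runs MKKM-RG, a normalized form of the reduced gradient method of Rakotomamonjy et al. (2008). At the current weights $\boldsymbol\gamma$, it takes a minimizer $\mathbf P$ in Eq. (1) and performs

$$g_p=2\gamma_p\operatorname{Tr}\big(\mathbf A_p(\mathbf I-\mathbf P)\big),\qquad\boldsymbol\gamma^+=\boldsymbol\gamma-\eta\,\mathbf L\boldsymbol g. \tag{3}$$

Here $\eta>0$ is the step size and, for a fixed reference index $u$,

$$(\mathbf L\boldsymbol v)_p=\frac{v_p-v_u}{m-1}\quad(p\ne u),\qquad(\mathbf L\boldsymbol v)_u=-\sum_{p\ne u}(\mathbf L\boldsymbol v)_p. \tag{4}$$

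This is the update analyzed by Yu et al. (2025). Their Eq. (19) also has a safeguard for the event that $\gamma_p=0$ and $g_p>g_u$. That event never occurs on $\Delta$, because $\gamma_p=0$ gives $g_p=0\le g_u$.

The attacked run uses the same rule with $\widetilde{\mathbf K}_p$ in place of $\mathbf K_p$, breaking ties between minimizers arbitrarily.

## 4. Theoretical Analysis

This section states our results, and Appendix A contains the proofs. MKKM-RG requires its iterates to remain in $\Delta$, so we first record that small steps guarantee this.

**Proposition 4.1.** *Suppose a run of Eq. (3) uses positive semi-definite kernels of trace at most $N$, starts in $\Delta$, and has $\eta\le1/2$. Then it stays in $\Delta$. If $\eta<1/2$, positive weights stay positive.*

**Assumption 4.2.** The clean kernels satisfy $\operatorname{Tr}(\mathbf K_p)\le N$ for all $p$, and

$$\lambda_K(\mathbf A_{\boldsymbol\gamma})-\lambda_{K+1}(\mathbf A_{\boldsymbol\gamma})\ge c>0\qquad\text{for all }\boldsymbol\gamma\in\Delta.$$

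The gap condition is Assumption 6.2 of Yu et al. (2025), restricted to the simplex. The trace condition is the normalization used in their Eq. (22). At uniform weights, $\mathbf A_{\boldsymbol\gamma}$ is positive semi-definite with trace at most $1/m$, so $c\le1/m\le1/2$.

**Theorem 4.3.** *Let Assumption 4.2 hold. Run MKKM-RG for $T$ steps on the clean and on the attacked kernels, with the same initialization, reference index, and step size $\eta>0$, and with iterates in $\Delta$. Then the resulting weights satisfy*

$$\|\boldsymbol\gamma^{(T)}-\widetilde{\boldsymbol\gamma}^{(T)}\|_1\le\Big[\Big(1+\frac{20\eta}{c}\Big)^T-1\Big]\varepsilon.$$

*In particular, if $\eta\le c$, then*

$$\|\boldsymbol\gamma^{(T)}-\widetilde{\boldsymbol\gamma}^{(T)}\|_\infty\le21^T\max_p\|\mathbf N_p\|.$$

The second inequality is Theorem 6.3 of Yu et al. (2025) with its constant made explicit. The first also covers any other cap on the step size. Neither constant involves $N$, $m$, or $K$, and the attacked kernels need no eigengap. If $\eta\le c$ and the attacked kernels also have trace at most $N$, then feasibility is automatic by Proposition 4.1.

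The trace norm also records how many samples are attacked. If only $s$ rows and the corresponding columns of each kernel change, then $\operatorname{rank}(\mathbf N_p)\le2s$, and Eq. (2) gives $\varepsilon\le(2s/N)\max_p\|\mathbf N_p\|$.

The symbol $\precsim$ in the original theorem hides a dependence on $T$, because the last display of its proof absorbs a constant at each of the $T$ steps. The next result shows that this dependence belongs to the algorithm.

**Proposition 4.4.** *For every $K\ge1$, there are two kernels of size $N=2K$ that satisfy Assumption 4.2 with $c=1/(6K)$ and have the following property. For every $0<\theta\le1/2$, there is an attack with $\varepsilon=\max_p\|\mathbf N_p\|=\theta$ such that, for uniform initialization and every $0<\eta<1/2$, both runs stay in $\Delta$ and*

$$\|\boldsymbol\gamma^{(T)}-\widetilde{\boldsymbol\gamma}^{(T)}\|_1\ge\min\Big\{\frac12,\ \eta\theta\Big(1+\frac{3\eta}{16}\Big)^{T-1}\Big\}\qquad(T\ge1).$$

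*Moreover, this distance tends to $1$ as $T\to\infty$.*

Letting $\theta\to0$ shows that, for fixed $\eta<1/2$, any valid constant grows exponentially in $T$. Under these hypotheses, the theorem therefore has no version that is uniform in $T$, and none for the limiting weights. Proposition 4.4 is not used in the proof of Theorem 4.3.

## 5. Conclusion

In this paper, we gave an elementary proof of the perturbation bound of Yu et al. (2025). For normalized kernels with an eigengap, one optimality comparison and one $\ell_1$ estimate control each feasible step of MKKM-RG. The resulting constant is explicit. We did not optimize it, but its exponential growth in the number of steps is unavoidable in general.

## Impact Statement

This work simplifies the analysis of an existing algorithm. Its bounds concern kernel weights and do not certify clustering accuracy.

## A. Theoretical Analysis

### A.1. Proof of Proposition 4.1

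*Proof.* The entries of $\mathbf L\boldsymbol g$ sum to zero, so a step preserves $\sum_p\gamma_p$. On $\Delta$ we have $0\le g_p\le2\gamma_p$. Since $\boldsymbol g\ge0$, Eq. (4) gives $(\mathbf L\boldsymbol g)_p\le g_p$ for every $p$, including $p=u$. Hence $\gamma_p^+\ge(1-2\eta)\gamma_p$, and both claims follow by induction. $\square$

### A.2. Proof of Theorem 4.3

We use one lemma, whose argument follows Vu and Lei (2013).

**Lemma A.1.** *Let $\mathbf A$ and $\mathbf B$ be symmetric, with $\lambda_K(\mathbf A)-\lambda_{K+1}(\mathbf A)\ge c>0$. Let $\mathbf P$ and $\mathbf Q$ maximize $\operatorname{Tr}(\mathbf A\,\cdot)$ and $\operatorname{Tr}(\mathbf B\,\cdot)$, respectively, over the orthogonal projectors of rank $K$. Then*

$$\|\mathbf P-\mathbf Q\|_{\mathrm F}\le\frac2c\|\mathbf A-\mathbf B\|_{\mathrm F}.$$

*Proof.* Work in an orthonormal basis in which $\mathbf A=\operatorname{diag}(\lambda_1,\dots,\lambda_N)$ with decreasing entries, and let $\mathbf P_0$ project onto the first $K$ coordinates. The diagonal entries $r_i$ of any rank-$K$ orthogonal projector $\mathbf R$ lie in $[0,1]$ and sum to $K$. Thus

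$$\sum_{i\le K}(1-r_i)=\sum_{i>K}r_i=K-\operatorname{Tr}(\mathbf P_0\mathbf R)=\tfrac12\|\mathbf P_0-\mathbf R\|_{\mathrm F}^2,$$

and therefore

$$\operatorname{Tr}\big(\mathbf A(\mathbf P_0-\mathbf R)\big)=\sum_{i\le K}\lambda_i(1-r_i)-\sum_{i>K}\lambda_ir_i\ge\tfrac c2\|\mathbf P_0-\mathbf R\|_{\mathrm F}^2.$$

In particular, $\mathbf P=\mathbf P_0$. Take $\mathbf R=\mathbf Q$ and add the optimality inequality $\operatorname{Tr}(\mathbf B(\mathbf Q-\mathbf P))\ge0$:

$$\tfrac c2\|\mathbf P-\mathbf Q\|_{\mathrm F}^2\le\operatorname{Tr}\big((\mathbf A-\mathbf B)(\mathbf P-\mathbf Q)\big)\le\|\mathbf A-\mathbf B\|_{\mathrm F}\|\mathbf P-\mathbf Q\|_{\mathrm F}.\qquad\square$$

We now prove the theorem.

*Proof of Theorem 4.3.* Put $\mathbf E_p=\mathbf N_p/N$, so that $\|\mathbf A_p\|_*\le1$ and $\|\mathbf E_p\|_*\le\varepsilon$. Fix a step. Let $\boldsymbol\gamma,\widetilde{\boldsymbol\gamma}\in\Delta$ be the current weights of the two runs, and let $\mathbf P,\mathbf Q$ be their projectors. Set

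$$D=\|\boldsymbol\gamma-\widetilde{\boldsymbol\gamma}\|_1+\varepsilon.$$

**1) Projectors.** The two fused kernels differ by

$$\sum_p(\gamma_p^2-\widetilde\gamma_p^2)\mathbf A_p-\sum_p\widetilde\gamma_p^2\mathbf E_p.$$

By Eq. (2), this matrix has Frobenius norm at most $2\|\boldsymbol\gamma-\widetilde{\boldsymbol\gamma}\|_1+\varepsilon\le2D$. Lemma A.1 gives $\|\mathbf P-\mathbf Q\|_{\mathrm F}\le4D/c$.

**2) Gradients.** By Eq. (3), for every $p$,

$$\tfrac12(g_p-\widetilde g_p)=(\gamma_p-\widetilde\gamma_p)\operatorname{Tr}\big(\mathbf A_p(\mathbf I-\mathbf P)\big)-\widetilde\gamma_p\operatorname{Tr}\big(\mathbf E_p(\mathbf I-\mathbf Q)\big)+\widetilde\gamma_p\operatorname{Tr}\big(\mathbf A_p(\mathbf Q-\mathbf P)\big).$$

By Eq. (2) and Cauchy–Schwarz, the three traces are at most $1$, $\varepsilon$, and $4D/c$ in absolute value. Summing over $p$, and using $\sum_p\widetilde\gamma_p=1$ and $c\le1$, we get

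$$\|\boldsymbol g-\widetilde{\boldsymbol g}\|_1\le2\Big(D+\frac{4D}c\Big)\le\frac{10D}c.$$

**3) Weights.** Eq. (4) gives $\|\mathbf L\boldsymbol v\|_1\le\frac2{m-1}\sum_{p\ne u}|v_p-v_u|\le2\|\boldsymbol v\|_1$. So the next value of $D$ satisfies

$$D^+\le D+2\eta\|\boldsymbol g-\widetilde{\boldsymbol g}\|_1\le\Big(1+\frac{20\eta}c\Big)D.$$

Initially $D=\varepsilon$, so after $T$ steps $D\le(1+20\eta/c)^T\varepsilon$. This is the first inequality. The second follows because $\|\cdot\|_\infty\le\|\cdot\|_1$ and $\varepsilon\le\max_p\|\mathbf N_p\|$. $\square$

### A.3. Proof of Proposition 4.4

*Proof.* First let $K=1$, and take

$$\mathbf K_1=\frac12\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad\mathbf K_2=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad\mathbf N_1=\mathbf 0,\qquad\mathbf N_2=\theta\mathbf I.$$

All clean and attacked kernels are positive semi-definite with trace at most $2$, so both runs stay in $\Delta$ by Proposition 4.1.

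**1) Eigengap.** Write $\boldsymbol\gamma=(x,y)$ and $S=\sqrt{x^4+y^4}$. The eigenvalues of $\mathbf A_{\boldsymbol\gamma}$ are $(x^2+y^2\pm S)/4$. The gap is $S/2\ge1/(4\sqrt2)>1/6$, and the leading projector is

$$\mathbf P=\frac12\mathbf I+\frac1{2S}\begin{pmatrix}y^2&x^2\\x^2&-y^2\end{pmatrix}.$$

The attack adds a multiple of $\mathbf I$ to the fused kernel, so this formula holds for both runs.

**2) Dynamics.** In the attacked run, Eq. (3) gives

$$g_1=\frac x2\Big(1-\frac{x^2}S\Big),\qquad g_2=\frac y2\Big(1-\frac{y^2}S\Big)+\theta y.$$

The clean run is the case $\theta=0$, and it stays at $(1/2,1/2)$. The $\ell_1$ distance between the runs is therefore $|z|$, where $z=x-y$ is computed in the attacked run. For either choice of $u$,

$$z^+=z+2\eta(g_2-g_1)=z+\eta z\Big(\frac{x^2+xy+y^2}S-1\Big)+2\eta\theta y.$$

Since $S\le x^2+y^2\le1$, the bracket is at least $xy$. For $z\ge0$ we obtain

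$$z^+\ge(1+\eta xy)z+2\eta\theta y. \tag{5}$$

Thus $z_0=0$, $z_1=\eta\theta$, and $z_t$ is nondecreasing. While $z_t\le1/2$, we have $xy=(1-z_t^2)/4\ge3/16$, which gives the stated lower bound. Since $z_t\le1$, its increments tend to zero. Eq. (5) then forces $y\to0$, that is, $z_t\to1$.

**3) General $K$.** Replace each matrix by the block-diagonal sum of $K$ copies of itself, so that $N=2K$. This divides the gap by $K$ and leaves $\boldsymbol g$, $\varepsilon$, and $\|\mathbf N_p\|$ unchanged. The iterates are therefore the same. $\square$
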